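# A SHARP BOUND ON THE UNHEDGEABLE RISK OF THE RISKLESS ASSET UNDER AN UNCERTAIN EXIT-TIME AND REGIME-SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-period mean-variance model with Markov regime-switching and an exogenous exit-time, the bank account is risky at exit. We ask how much of this risk can be hedged when short selling is allowed and the return shocks are independent of the regimes and the exit-time. Let $\Gamma$ be the largest ratio of squared mean to variance of the exit wealth, and let $\Gamma_B$ be this ratio for the bank account. If the gross riskless returns lie in $[1/r,r]$, where $r>1$, and a one-period Sharpe ratio of at least $s>0$ is always available, then
$$\Gamma\ \ge\ \Gamma_B+\frac{s^2\,(1+s^2-r^2)^+}{(1+s^2)(r-1)^2}.$$
This bound is best possible for every value of $\Gamma_B$. In an irreducible time-homogeneous market, a spectral radius decides whether some positive gain is guaranteed for all exit laws. For a certain exit-time, we find a least favourable regime process to leading order in the spread of the rates. It is a two-state non-homogeneous chain.

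**Mathematics Subject Classification.** 91G10, 90C39, 60J10.

**Keywords.** Multi-period mean-variance portfolio selection, uncertain exit-time, regime-switching, global minimum variance, least favourable distribution.

## Introduction

In the multi-period mean-variance (M-V) model of Li and Ng [12], an investor with a riskless asset can reach zero variance. This usually fails when the interest rate follows a Markov chain, as in Zhou and Yin [16], or when the exit-time is random, as in Guo and Hu [7]. Wu and Li [15] combined the two features. Keykhaei [10] obtained the efficient frontier for a non-homogeneous chain with time-dependent returns. Continuous-time frontiers with random coefficients were derived by Hu *et al.* [8] and, with a random horizon, by Chen *et al.* [4].

After his Corollary 2.6, Keykhaei [10] names two reasons why the global minimum variance stays positive: the future rates are unknown, and so is the length of the investment. Neither risk is correlated with the return shocks of any asset. We ask how much of these risks can nevertheless be hedged, and which exit laws and regime processes are hardest to hedge. The formulas cited above evaluate one given model and do not answer this question.

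Our main result, Theorem 2.9, determines the exact hedging gain that can be guaranteed from a bound on the rates and a lower bound on the Sharpe ratios. The gain is an additive constant. It does not depend on the horizon, the exit law, the number of regimes or the risk of the bank account. When it is positive, a mix of the bank account and one simple strategy secures it. For reflected $q$-negative binomial exit laws, no strategy does better in the long-horizon limit. We then treat time-homogeneous markets and the certain exit-time. To our knowledge, these extremal problems have not been studied before.

Several ingredients are known. The damping of unhedgeable risk by the Sharpe ratio is familiar from quadratic hedging; see Schweizer [13], Černý and Kallsen [3] and, for random maturities, Kladívko and Zervos [11]. The quantity $\delta$ below appears in Černý's account of the Hansen ratio [2]. Squared Sharpe ratios of uncorrelated investments add, as in Treynor and Black [14]. Our thresholds are the mean-square stability conditions of Athans *et al.* [1] and Costa and Fragoso [5]. Proving sharpness by a law that makes the optimal estimator affine follows the idea of conjugate priors [6]. Huang *et al.* [9] considered worst-case exit laws for a different criterion, the conditional value-at-risk.

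Section 1 describes the model and states two extremal problems. Section 2 converts the unhedgeable risk into an estimation error and solves the first problem. Section 3 contains the two special cases, and Section 4 gives numerical values.

## 1. Problem formulations

We use the model of [10] with one riskless asset. The market state $X=(X_n)$ is a Markov chain on a finite set $S$, with $X_0=i_0$ and possibly time-dependent transition matrices. In period $n$ and state $i$, the gross riskless return is $r_n(i)>0$. The vector $\tilde R_n(i)$ of excess returns has a non-zero mean and a positive definite covariance matrix. The exit-time $\tau$ takes values in $\{1,\dots,T\}$, with $p_n=\mathrm P(\tau=n)$ and $p_T>0$. The chain, the exit-time and the families $(\tilde R_n(i))_{i\in S}$, $n=0,\dots,T-1$, are mutually independent.

A portfolio $\pi_n$ is any square-integrable function of the states up to time $n$ and of the earlier returns. The wealth and the bank account are
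$$W_{n+1}=r_n(X_n)W_n+\tilde R_n(X_n)'\pi_n,\quad W_0=w_0>0,\qquad B_n=\prod_{m=0}^{n-1}r_m(X_m).$$
Put
$$\eta_n(i)=\mathbb E^{-1}[\tilde R_n(i)\tilde R_n(i)']\,\mathbb E[\tilde R_n(i)],\qquad \epsilon_n(i)=\mathbb E[\tilde R_n(i)]'\eta_n(i),$$
$$\nu_n(i)=r_n(i)(1-\epsilon_n(i)),\qquad \kappa_n(i)=r_n(i)^2(1-\epsilon_n(i)).$$
Then $\epsilon_n(i)=s_n(i)^2/(1+s_n(i)^2)\in(0,1)$, where $s_n(i)$ is the largest one-period Sharpe ratio. When the state is omitted, a quantity with index $n$ is evaluated at $X_n$. The excess return $Y_n=\tilde R_n'\eta_n$ satisfies $\mathbb E[Y_n|X]=\mathbb E[Y_n^2|X]=\epsilon_n$.

For $1\le n\le T$, define
$$C_n(i)=\sum_{k=n}^Tp_k\,\mathbb E\Big[\prod_{m=n}^{k-1}\nu_m\,\Big|\,X_{n-1}=i\Big],\qquad D_n(i)=\sum_{k=n}^Tp_k\,\mathbb E\Big[\prod_{m=n}^{k-1}\kappa_m\,\Big|\,X_{n-1}=i\Big],$$
and
$$\alpha_0=\kappa_0D_1(i_0),\qquad \beta_0=\nu_0C_1(i_0),\qquad \theta_0=\sum_{n=1}^T\mathbb E\Big[\epsilon_{n-1}\frac{C_n(X_{n-1})^2}{D_n(X_{n-1})}\Big].\tag{1.1}$$
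Theorem 2.4 of [10] states that, for any initial wealth $w\in\mathbb R$,
$$\min_\pi\mathbb E[(W_\tau-1)^2]=\alpha_0w^2-2\beta_0w+1-\theta_0.\tag{1.2}$$
The minimum is attained by a strategy of the form
$$W_{n+1}=r_nW_n+(u_n-r_nW_n)Y_n,\tag{1.3}$$
where $u_n$ is a function of $n$ and $X_n$. By Equation (2.18) of [10], the least variance for the mean $\mu$, and the global minimum variance, are
$$\sigma^2(\mu)=\alpha_0w_0^2+\frac{(\mu-\beta_0w_0)^2}{\theta_0}-\mu^2,\qquad \sigma^2_{\min}=\Big(\alpha_0-\frac{\beta_0^2}{1-\theta_0}\Big)w_0^2.\tag{1.4}$$

We measure risk in a way that does not depend on the scale of wealth:
$$\Gamma=\sup_\pi\frac{(\mathbb E[W_\tau])^2}{\mathbb V\mathrm{ar}[W_\tau]},\qquad \Gamma_B=\frac{(\mathbb E[B_\tau])^2}{\mathbb V\mathrm{ar}[B_\tau]},\qquad \delta=\frac1{1+\Gamma}.$$
A ratio with zero denominator is infinite. Thus $\Gamma^{-1/2}$ is the least coefficient of variation on the efficient frontier. We call $\delta$ the *unhedgeable risk* and $\Gamma-\Gamma_B$ the *hedging gain*.

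Fix $r>1$ and $\epsilon\in(0,1)$, and write $y=1-\epsilon$. Let $\mathcal M(r,\epsilon)$ be the class of all the above models, with any horizon, chain and exit law, in which
$$1/r\le r_n(i)\le r,\qquad \epsilon_n(i)\ge\epsilon\qquad\text{for all }n,i.$$
For $x\ge0$ and $T\ge2$, we consider the problems
$$P(x):\begin{cases}\inf\ \Gamma\\ \text{s.t. the model is in }\mathcal M(r,\epsilon),\\ \qquad\Gamma_B\ge x,\end{cases}\qquad \tilde P(T):\begin{cases}\sup\ \delta\\ \text{s.t. the model is in }\mathcal M(r,\epsilon),\\ \qquad\tau=T.\end{cases}$$
The solution of $P(x)$ involves the constant
$$\Lambda=\frac{\epsilon\,(1-r^2y)}{y\,(r-1)^2}=\frac{(1-ry)^2}{y\,(r-1)^2}-1.\tag{1.5}$$
With $\epsilon=s^2/(1+s^2)$, its positive part $\Lambda^+$ is the constant in the abstract.

## 2. Estimation approach

### 2.1. Auxiliary problem

**Lemma 2.1.** *We have $\delta=1-\theta_0-\beta_0^2/\alpha_0$. In a fixed market, $\delta$ is a concave function of the exit law.*

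*Proof.* For any exit wealth, $\mathbb V\mathrm{ar}[W_\tau]/\mathbb E[W_\tau^2]=\min_c\mathbb E[(1-cW_\tau)^2]$. Multiplying a strategy by $c$ multiplies its initial wealth by $c$. Hence $\delta$ is the minimum of (1.2) over $w$, which is attained at $w=\beta_0/\alpha_0>0$. This gives the formula. It also shows that $\delta$ is the infimum, over $w$ and $\pi$, of the functions $\sum_np_n\mathbb E[(1-W_n)^2]$, which are linear in $p$. □

**Lemma 2.2.** *Replacing all $\epsilon_n(i)$ by a common lower bound $\epsilon>0$, while keeping the chain, the rates and the exit law, does not decrease $\delta$.*

*Proof.* Consider (1.3) with $Y_n$ replaced by the excess return of any portfolio that depends only on $n$ and $X_n$. Let $e_n$ and $f_n$ be the mean and variance of this return given $X$. Given $X$, the return is independent of $W_n$. So $m_n=\mathbb E[W_n|X]$ and $v_n=\mathbb V\mathrm{ar}[W_n|X]$ satisfy
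$$m_{n+1}=r_n(1-e_n)m_n+e_nu_n,\qquad v_{n+1}=r_n^2\big((1-e_n)^2+f_n\big)v_n+f_n(u_n-r_nm_n)^2.\tag{2.1}$$
In the modified market, the minimizer in Lemma 2.1 has $e_n=\epsilon$ and $f_n=\epsilon y$. In the original market, use the same $w$ and $u_n$ with the excess return $(\epsilon/\epsilon_n)Y_n$. Then $e_n=\epsilon$ and $f_n=\epsilon^2(1-\epsilon_n)/\epsilon_n\le\epsilon y$. By (2.1), the conditional means are equal and the conditional variances are no larger. □

The return $Y_n$ has the same first two moments as a Bernoulli variable. If it were one, (1.3) would reset the wealth to $u_n$ at random dates and leave it in the bank in between. This suggests the following auxiliary problem.

Given $X$ and $\tau$, mark each date $n\in\{1,\dots,T\}$ independently with probability $\epsilon_{n-1}$. Let $\ell$ be the last marked date not after $\tau$, with $\ell=0$ if there is none. Put
$$G=B_\tau/B_\ell,\qquad I=(\ell,X_{\ell-1}),\qquad X_{-1}:=i_0.$$
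The problem is to estimate the interest $G$ earned since the last mark from the observation $I$.

**Theorem 2.3.** *The unhedgeable risk is*
$$\delta=\min_g\mathbb E\big[(1-g(I)G)^2\big]=\mathbb E\left[\frac{\mathbb V\mathrm{ar}[G|I]}{\mathbb E[G^2|I]}\right].\tag{2.2}$$

*Proof.* For $n\ge1$, the event $\{\ell=n,\tau=k\}$ requires a mark at $n$ and none at $n+1,\dots,k$. Therefore
$$\mathbb E[G;I=(n,i)]=\mathrm P(X_{n-1}=i)\,\epsilon_{n-1}(i)\,C_n(i),$$
and the same formula holds for $G^2$ with $D_n$ in place of $C_n$. Likewise, $\mathbb E[G;\ell=0]=\beta_0$ and $\mathbb E[G^2;\ell=0]=\alpha_0$. Minimizing separately for each value $\iota$ of $I$ gives
$$1-\sum_\iota\frac{(\mathbb E[G;I=\iota])^2}{\mathbb E[G^2;I=\iota]}.$$
This equals the last expression in (2.2). It also equals $1-\theta_0-\beta_0^2/\alpha_0$, which is $\delta$ by Lemma 2.1. □

**Corollary 2.4.** *The global minimum variance is zero if and only if $B_\tau$ is almost surely constant.*

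*Proof.* Lemma 2.1 gives $1-\theta_0\ge\beta_0^2/\alpha_0>0$ and $\sigma^2_{\min}=w_0^2\alpha_0\delta/(1-\theta_0)$. If $\delta=0$, then $G=B_\tau$ is constant on $\{\ell=0\}$. Since $\mathrm P(\ell=0|X,\tau)>0$, it follows that $B_\tau$ is almost surely constant. The converse is clear. □

### 2.2. A hedge for the bank account

Define
$$\zeta_n(i)=\frac{(1-\epsilon_n(i))(r_n(i)-1)^2}{\epsilon_n(i)},\qquad V=\mathbb E\Big[\sum_{m=0}^{\tau-1}\zeta_m\prod_{j=m+1}^{\tau-1}\kappa_j\Big].$$

**Theorem 2.5.** *If $\mathbb V\mathrm{ar}[B_\tau]>0$, then $V>0$ and*
$$\Gamma\ge\Gamma_B+\frac1V,\qquad \frac{w_0^2}{\sigma^2_{\min}}\ge\frac1{\mathbb V\mathrm{ar}[B_\tau]}+\frac1V.$$

*Proof.* If $V=0$, then almost surely $r_m=1$ for all $m<\tau$, and $B_\tau=1$. Hence $V>0$.

Let $U$ be the wealth (1.3) with $U_0=1$ and $u_n=(1-\nu_n)/\epsilon_n$, so that $u_n-r_n=(1-r_n)/\epsilon_n$. Apply (2.1) with $e_n=\epsilon_n$ and $f_n=\epsilon_n(1-\epsilon_n)$. We obtain
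$$m_n=1,\qquad v_0=0,\qquad v_{n+1}=\kappa_nv_n+\zeta_n.\tag{2.3}$$
Thus $\mathbb E[U_\tau|X,\tau]=1$ and $\mathbb V\mathrm{ar}[U_\tau]=\mathbb E[v_\tau]=V$. Since $B_\tau$ is a function of $(X,\tau)$, it is uncorrelated with $U_\tau$.

The combination
$$\frac{\mathbb E[B_\tau]}{\mathbb V\mathrm{ar}[B_\tau]}\,B+\frac1V\,U$$
is self-financing and has positive initial wealth. Its mean and its variance at exit both equal $\Gamma_B+1/V$. Rescaling it to the initial wealth $w_0$ proves the first inequality. For the second, divide $w_0$ between $B$ and $U$ in the proportion $1/\mathbb V\mathrm{ar}[B_\tau]:1/V$. □

**Corollary 2.6.** *If $\Lambda>0$, every model in $\mathcal M(r,\epsilon)$ satisfies $\Gamma\ge\Gamma_B+\Lambda$ and $\sigma_{\min}^2\le w_0^2/\Lambda$.*

*Proof.* We may assume $\mathbb V\mathrm{ar}[B_\tau]>0$. Since $|r_n-1|\le r-1$ and $\epsilon_n\ge\epsilon$,
$$\kappa_n+\Lambda\zeta_n\le r^2y+\Lambda\,\frac{y(r-1)^2}{\epsilon}=1.$$
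Induction in (2.3) gives $\Lambda v_n\le1$ for all $n$. Hence $V\le1/\Lambda$, and Theorem 2.5 applies. □

The strategy $U$ uses neither the exit law nor the transition matrices. When $r_n>1$, it is on average short in the portfolio $\eta_n$, so its expected trading loss cancels the interest. The hedge therefore depends on variance penalizing gains and on withdrawals being excluded.

### 2.3. Solution to problem $P(x)$

Call a market *homogeneous* if its transition matrix $Q$ and the functions $r_n(\cdot)$ and $\epsilon_n(\cdot)$ do not depend on $n$. In that case, write $Q_\kappa(i,j)=Q(i,j)\kappa(j)$, define $Q_\nu$ in the same way, and let $\rho$ denote the spectral radius.

**Lemma 2.7.** *Consider a homogeneous market with $Q$ irreducible and $\rho(Q_\kappa)\ge1$. If $\tau$ is uniform on $\{1,\dots,M\}$, then $\delta\to1$ as $M\to\infty$.*

*Proof.* Let $c_k=Q_\nu^k\mathbf 1$, $d_k=Q_\kappa^k\mathbf 1$ and
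$$\phi_N=\max_i\frac{\big(\sum_{k=0}^Nc_k(i)\big)^2}{\sum_{k=0}^Nd_k(i)}.$$
By (1.1) and Lemma 2.1,
$$1-\delta\le\frac1M\Big(\phi_{M-1}+\sum_{N=0}^{M-1}\phi_N\Big).$$
It therefore suffices to show that $\phi_N\to0$.

The matrix $Q_\kappa$ has a positive Perron eigenvector with eigenvalue at least one. Hence $\sum_kd_k(i)=\infty$ for each $i$. Put $\bar y=\max_i(1-\epsilon(i))<1$. Since $\nu(i)^2\le\bar y\kappa(i)$, the Cauchy–Schwarz inequality gives $c_k(i)^2\le\bar y^kd_k(i)$. Applying it again, for any $K$,
$$\sum_{k\le N}c_k(i)\le\sum_{k\le K}c_k(i)+\Big(\sum_{k>K}\bar y^k\Big)^{1/2}\Big(\sum_{k\le N}d_k(i)\Big)^{1/2}.$$
So $\limsup_N\phi_N\le\sum_{k>K}\bar y^k$. Now let $K\to\infty$. □

Next, consider the one-state market with constants $r$ and $\epsilon$. Put $q=1/r$, $\nu=ry$ and $\kappa=r^2y$, so that $\nu=q\kappa$ and $y=q\nu$. Note that $\Lambda>0$ exactly when $\kappa<1$.

Suppose $\kappa<1$ and fix $z\in(\kappa,1)$. Define the probability distribution $(P_j)_{j\ge0}$ by
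$$(1-q^j)P_j=(z-\kappa q^{j-1})P_{j-1},\qquad j\ge1.\tag{2.4}$$
The terms are positive, and they are summable because $P_j/P_{j-1}\to z$. This is a $q$-negative binomial distribution. We reflect it about the horizon and take the exit law
$$p_{T-j}=P_j/N_T\quad(0\le j<T),\qquad N_T=\sum_{j<T}P_j.\tag{2.5}$$

**Lemma 2.8.** *For the exit law (2.5), as $T\to\infty$,*
$$\Gamma_B\to\gamma(z):=\frac{1-\nu}{1-q}\cdot\frac{1-z}{z-\kappa},\qquad \Gamma\to\gamma(z)+\Lambda.$$

*Proof.* Write $a=z-\kappa$, $b=\kappa-\nu=\kappa(1-q)$ and $M_t=\sum_jP_jq^{tj}$. Multiplying (2.4) by $q^{tj}$ and summing over $j$ gives $(1-\kappa q^t)M_{t+1}=(1-zq^t)M_t$. Hence
$$M_1=\frac{1-z}{1-\kappa},\qquad M_2=M_1\,\frac{1-qz}{1-\nu}.$$
Since $B_\tau=r^Tq^{T-\tau}$, we get $\Gamma_B\to M_1^2/(M_2-M_1^2)=\gamma(z)$.

Now let
$$c_k=\sum_{j\le k}P_j\nu^{k-j},\qquad d_k=\sum_{j\le k}P_j\kappa^{k-j},$$
so that $C_{T-k}=c_k/N_T$ and $D_{T-k}=d_k/N_T$. We claim that
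$$d_k=P_k\,\frac{z-\kappa q^k}{a},\qquad \frac{c_k}{d_k}=\frac{a+bq^k}{a+b}.\tag{2.6}$$
Both formulas hold for $k=0$. Assume them for $k-1$ and put $t=q^k$. By (2.4), $d_{k-1}=P_k(1-t)/a$. Then $d_k=\kappa d_{k-1}+P_k$ gives the first formula. Using $\nu q^{k-1}=\kappa t$, we also have
$$c_k=\nu c_{k-1}+P_k=P_k\,\frac{(\nu a+\kappa bt)(1-t)+a(a+b)}{a(a+b)}=P_k\,\frac{(a+bt)(z-\kappa t)}{a(a+b)}.$$
The last step uses $z=\nu+a+b$ and $\kappa=\nu+b$. This proves (2.6).

We have $\sum_kc_k=1/(1-\nu)$ and $\sum_kq^kc_k=M_1/(1-q\nu)=M_1/\epsilon$. By (1.1), Lemma 2.1 and (2.6),
$$1-\delta=\frac1{N_T}\Big(\epsilon\sum_{k=0}^{T-1}\frac{c_k^2}{d_k}+y\,\frac{c_{T-1}^2}{d_{T-1}}\Big)\longrightarrow\frac a{a+b}\cdot\frac\epsilon{1-\nu}+\frac b{a+b}\,M_1.$$
Moreover, $1-\epsilon/(1-\nu)=-qb/(1-\nu)$ and $1-M_1=a/(1-\kappa)$. Therefore
$$\delta\longrightarrow\frac{ab}{a+b}\Big(\frac1{1-\kappa}-\frac q{1-\nu}\Big)=\frac{ab\,(1-q)}{(a+b)(1-\kappa)(1-\nu)}.$$
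Taking reciprocals,
$$1+\Gamma\longrightarrow\frac{1-\nu}{1-q}\Big(\frac{1-\kappa}a+\frac{1-\kappa}b\Big),\qquad\text{while}\qquad \gamma(z)=\frac{1-\nu}{1-q}\Big(\frac{1-\kappa}a-1\Big).$$
The difference of these two expressions is
$$\frac{(1-\nu)^2}{(1-q)b}=\frac{(1-ry)^2}{y(r-1)^2},$$
which equals $1+\Lambda$ by (1.5). □

**Theorem 2.9.** *For all $r>1$, $\epsilon\in(0,1)$ and $x\ge0$, the value of problem $P(x)$ is*
$$x+\Lambda^+.$$
*More precisely, every model in $\mathcal M(r,\epsilon)$ satisfies $\Gamma\ge\Gamma_B+\Lambda^+$. For each $x'>0$, the one-state market with constants $r$ and $\epsilon$ admits a sequence of exit laws along which $\Gamma_B\to x'$ and $\Gamma\to x'+\Lambda^+$.*

*Proof.* The inequality follows from Corollary 2.6 and the trivial bound $\Gamma\ge\Gamma_B$.

If $\kappa<1$, then $\gamma$ maps $(\kappa,1)$ onto $(0,\infty)$, and Lemma 2.8 provides the exit laws.

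If $\kappa\ge1$, put $\lambda=x'/(1+x')$. Let $\tau=2M$ with probability $\lambda$, and otherwise let $\tau$ be uniform on $\{1,\dots,M\}$. The bounded variables $B_\tau/r^{2M}$ converge in law to a Bernoulli variable with parameter $\lambda$, so $\Gamma_B\to x'$. Concavity and Lemma 2.7 give $\liminf\delta\ge1-\lambda$, that is, $\limsup\Gamma\le x'$. Since $\Gamma\ge\Gamma_B$, it follows that $\Gamma\to x'$.

Letting $x'\downarrow x$ gives the value of $P(x)$. □

For the laws (2.5) we have $\alpha_0\to0$ and $\beta_0\to0$. By (1.4), the whole frontier then converges pointwise to $\sigma^2(\mu)=\mu^2/(\gamma(z)+\Lambda)$.

When $\kappa<1$, the gain has no upper bound. In the one-state market, let $\tau=1+d$ with probability $\lambda\in(0,1)$ and $\tau=1$ otherwise. In (2.2), take $g=r^{\ell-1}$ for $\ell\le1$ and $g=r^{\ell-1-d}$ for $\ell\ge2$. This gives $\delta\le\lambda y^d(r^d-1)^2\le\kappa^d$. As $d\to\infty$, we get $\Gamma\to\infty$, while $\Gamma_B\to\lambda/(1-\lambda)$. So moving two exit dates far apart makes the risk almost completely hedgeable.

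## 3. Special cases

### 3.1. Time-homogeneous market

In a given market, some regimes may have $\kappa(i)\ge1$. The next result shows when they destroy the guaranteed gain.

**Theorem 3.1.** *Consider a homogeneous market with $Q$ irreducible and $r(\cdot)\not\equiv1$. The infimum of $\Gamma-\Gamma_B$, over all finitely supported exit laws with $\mathbb V\mathrm{ar}[B_\tau]>0$, is positive if and only if $\rho(Q_\kappa)<1$.*

*Proof.* If $\rho(Q_\kappa)<1$, then for every exit law
$$V\le\max_i\zeta(i)\,\sum_{k\ge0}\max_i(Q_\kappa^k\mathbf 1)(i)<\infty,$$
and Theorem 2.5 applies. If $\rho(Q_\kappa)\ge1$, then $0\le\Gamma_B\le\Gamma\to0$ along the uniform laws of Lemma 2.7. □

### 3.2. Certain exit-time

Let $\tau=T$, so that only the regime risk remains, and write $r=e^\Delta$. By (2.2), multiplying all rates of one period by a constant leaves $\delta$ unchanged. Hence the results of this subsection apply to any band of log-rates of width $2\Delta$.

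Put $h=\lfloor1/\epsilon\rfloor$ and $t_k=\min\{k,\,y/\epsilon\}$. Then $t_k=k$ for $k<h$ and $t_k=y/\epsilon$ for $k\ge h$. Define
$$K_T=\sum_{k=0}^{T-2}y^k\big[y(1+t_k)^2-t_k^2\big]=\begin{cases}(T-1)^2y^{T-1},&T\le h+1,\\[2pt] h^2y^h+(y^{h+1}-y^T)/\epsilon^2,&T\ge h+1.\end{cases}$$
The closed form holds because the terms with $k<h$ telescope and the others equal $y^{k+1}/\epsilon$.

Let $X^*$ be the following chain on $\{-1,1\}$. The state $X_1^*$ is uniform, and
$$\mathrm P(X_j^*\ne X_{j-1}^*\mid X_{j-1}^*)=\frac{1-\varrho_j}2,\qquad \varrho_j=\frac{t_{T-j}}{1+t_{T-1-j}}\in[0,1],\qquad 2\le j\le T-1.$$
This chain switches with probability $\epsilon/2$ for $2\le j<T-h$. It does not switch for $j\ge2$ with $j>T-h$.

**Lemma 3.2.** *If $|\xi|\le H$ almost surely, then $\big|\mathbb V\mathrm{ar}[e^\xi]/\mathbb E[e^{2\xi}]-\mathbb V\mathrm{ar}[\xi]\big|\le4H^3$.*

*Proof.* Denote the ratio by $d$. Write $\mathbb V\mathrm{ar}[e^\xi]=\frac12\mathbb E[(e^\xi-e^{\xi'})^2]$, with $\xi'$ an independent copy of $\xi$. The mean value theorem then gives
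$$e^{-4H}\,\mathbb V\mathrm{ar}[\xi]\le d\le e^{4H}\,\mathbb V\mathrm{ar}[\xi].$$
Hence $|d-\mathbb V\mathrm{ar}[\xi]|\le4H\max\{d,\mathbb V\mathrm{ar}[\xi]\}$. Finally, $\mathbb V\mathrm{ar}[\xi]\le H^2$ and $d\le\mathbb E[(1-e^\xi/\cosh H)^2]\le\tanh^2H\le H^2$. □

**Theorem 3.3.** *For all $T\ge2$, $\epsilon\in(0,1)$ and $\Delta>0$, the value of problem $\tilde P(T)$ differs from $K_T\Delta^2$ by at most $24(\Delta/\epsilon)^3$. The same estimate holds for the unhedgeable risk of the market with chain $X^*$, rates $r_n(i)=e^{\Delta i}$ and $\epsilon_n(i)=\epsilon$.*

*Proof.* By Lemma 2.2 we may assume $\epsilon_n(i)=\epsilon$. Then $\ell$ is independent of $X$. Write $r_n=e^{\Delta\xi_n}$ with $|\xi_n|\le1$, and put
$$\mathcal F_n=\sigma(X_0,\dots,X_n),\qquad S_n=\sum_{j=n}^{T-1}\xi_j.$$
Since $r_0$ is deterministic, the values $\ell=0$ and $\ell=1$ give the same ratio in (2.2). By the Markov property,
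$$\delta=\sum_{n=1}^T\omega_n\,\mathbb E\left[\frac{\mathbb V\mathrm{ar}[e^{\Delta S_n}|\mathcal F_{n-1}]}{\mathbb E[e^{2\Delta S_n}|\mathcal F_{n-1}]}\right],\qquad \omega_1=y^{T-1},\quad\omega_n=\epsilon y^{T-n}\ \ (n\ge2).$$
Under the weights $\omega_n$, the variable $T-n$ is stochastically smaller than an exponential variable with rate $\epsilon$. Its third moment is therefore at most $6/\epsilon^3$. Lemma 3.2, applied conditionally with $H=\Delta(T-n)$, yields
$$|\delta-\Delta^2J|\le24(\Delta/\epsilon)^3,\qquad J=\sum_{n=1}^T\omega_n\,\mathbb E\big[\mathbb V\mathrm{ar}[S_n|\mathcal F_{n-1}]\big].$$
It remains to show that $J\le K_T$, with equality for $X^*$.

Let $Z_j=\mathbb E[S_{j+1}|\mathcal F_j]$, so that $Z_{T-1}=0$ and $|Z_j|\le T-1-j$. The variables $\xi_j+Z_j-Z_{j-1}$ are martingale differences, and their sum over $n\le j\le T-1$ is $S_n-Z_{n-1}$. Since $\sum_{n\le j}\omega_n=y^{T-j}$, we obtain
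$$\begin{aligned}J&=\sum_{j=1}^{T-1}y^{T-j}\,\mathbb E\big[(\xi_j+Z_j)^2-Z_{j-1}^2\big]\\&=\sum_{j=1}^{T-1}y^{T-1-j}\,\mathbb E\big[y(\xi_j+Z_j)^2-Z_j^2\big]-y^{T-1}Z_0^2.\end{aligned}\tag{3.1}$$
For $k=T-1-j$, the last bracket is at most $\max_{0\le t\le k}[y(1+t)^2-t^2]$. This maximum is attained at $t=t_k$. Hence $J\le K_T$.

For the chain $X^*$ we have $\xi_j=X_j^*$ and $\mathbb E[X_j^*|\mathcal F_{j-1}]=\varrho_jX_{j-1}^*$ for $j\ge2$. Backward induction gives $Z_j=t_{T-1-j}X_j^*$ for $j\ge1$. Since $X^*_1$ is uniform, $Z_0=0$. So every term in (3.1) attains its bound. □

The two kinds of exit-time can now be compared on the class $\mathcal M(e^\Delta,\epsilon)$. Fix $\epsilon$ and let $\Delta\to0$. By Theorem 2.9 with $x=0$, the supremum of $\delta$ over all exit laws is $1/(1+\Lambda)\sim(y/\epsilon^2)\Delta^2$. By Theorem 3.3, its supremum over certain exit-times is asymptotic to $K_\infty\Delta^2$, where $K_\infty=h^2y^h+y^{h+1}/\epsilon^2$. The ratio of the two coefficients satisfies
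$$\lim_{\epsilon\to0}\frac{\epsilon^2K_\infty}{y}=\frac2e.$$
In this limit, knowing the exit date removes only the fraction $1-2/e$ of the worst-case unhedgeable risk.

## 4. Numerical example

Suppose that a Sharpe ratio of at least $s=0.4$ is available in every period, so that $\epsilon=4/29$. The guaranteed gain is positive exactly when $r<\sqrt{1.16}\approx1.077$. Table 1 shows the best guarantee $(\Gamma_B+\Lambda^+)^{-1/2}$ for the least coefficient of variation of the exit wealth. Its columns correspond to the coefficient of variation $\Gamma_B^{-1/2}$ of the bank account.

**Table 1.** Sharp upper bounds for the least coefficient of variation.

| $r$ | $\Lambda^+$ | Bank: 0.10 | Bank: 0.20 | Bank: 0.50 | Bank: unrestricted |
|---|---|---|---|---|---|
| 1.02 | 41.24 | 0.084 | 0.123 | 0.149 | 0.156 |
| 1.04 | 6.76 | 0.097 | 0.177 | 0.305 | 0.385 |
| 1.08 | 0 | 0.100 | 0.200 | 0.500 | $\infty$ |

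For $r=1.02$, some strategy has a coefficient of variation below $0.156$, whatever the exit law and the regime process. The entry $0.123$ is approached by the exit laws (2.5) with $z\approx0.917$.

For a certain exit-time and a long horizon, $h=7$ and $K_\infty\approx33.4$, compared with $y/\epsilon^2\approx45.3$ for an uncertain one. The chain $X^*$ switches with probability $2/29$ per period in the early phase and keeps one regime during the last seven periods.
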